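\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Spectral Reality at Every Order: Width and Conditioning of Boundary Closures for Finite-Difference Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-order central differences for the Dirichlet Laplacian must be modified near the boundary, and the resulting matrices can have nonreal eigenvalues.
Feng, Gao and Shao proved that two fourth-order schemes have real positive spectra, and found higher-order extensions that do not.
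We show that, for uniform grids on an interval, a suitable boundary closure gives a real spectrum at every order.
For each $\ell\ge2$, the central difference of order $2\ell$ has a closure of the same order, using $3\ell+3$ points at each end, whose eigenvalues are real, positive and below the maximum of the interior symbol on every grid with at least $6\ell+4$ interior points.
We also determine the cost of a narrow closure.
Among closures exact to degree $p$, where $\ell\le p\le2\ell+1$, and of width $w\ge p+\ell+1$, the best grid-independent stability constant is $\exp(\Theta(p^2/w))$ up to absolute factors.
This rate is attained with a real spectrum.
Finally, when $w$ exceeds a fixed multiple of $p^2$, there is a closure whose eigenvalues are exactly samples of the interior symbol.

\medskip
\noindent\textbf{AMS subject classifications (2020).} 65N06, 65N25, 65M12, 15A18
\end{abstract}

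\section{Introduction}

The Laplace eigenvalue problem with Dirichlet boundary conditions,
\begin{equation}\label{eq:laplace}
 -\Delta u=\lambda u\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
has only real and positive eigenvalues.
A discretization that loses this property produces spurious modes, and the corresponding semi-discrete wave equation has exponentially growing solutions.
Central differences of any order are symmetric, but their stencils do not fit next to the boundary.
The formulas that replace them there, called a \emph{boundary closure}, usually destroy the symmetry.

Fourth-order closures have been studied since the 1960s~\cite{BH,Price,Kuttler}.
Recently, Feng, Gao and Shao~\cite{FGS} proved that the Bramble--Hubbard scheme and the fourth-order one-sided scheme have real positive spectra.
They also verified in exact arithmetic that one-sided schemes of selected higher orders have nonreal eigenvalues.
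Spurious modes of these schemes had been studied numerically by Zhao~\cite{Zhao}.
This raises two questions.
Can a closure of comparable size keep the spectrum real at every order?
If so, at what cost?

Several ways to stabilize a closure are known.
One can add nodes off the uniform grid~\cite{HH}, or use the differential equation and derivatives of the data to define ghost values~\cite{LCBC}.
Closest to our approach is summation by parts, which builds the closure together with a modified inner product.
Kreiss and Scherer~\cite{KS} and Strand~\cite{Strand} developed this method for the first derivative, where block norms allow a boundary order one less than the interior order.
Narrow-stencil operators for the second derivative have been computed and examined order by order~\cite{MN,EW}, and block norms also appear in recent computer searches for mimetic operators~\cite{CZ}.
We know of no earlier result for general order that combines full boundary accuracy and a real spectrum with a width proportional to the order.

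In this work, we answer both questions for uniform grids on an interval.
First, the central difference of order $2\ell$ has a closure of order $2\ell$ on $3\ell+3$ points whose spectrum is real, positive and contained in the range of the interior symbol.
Accuracy alone already requires $2\ell+2$ points.
Second, for closures exact to degree $p$, with $\ell\le p\le2\ell+1$, and of width $w\ge p+\ell+1$, the best stability constant is $\exp(\Theta(p^2/w))$.
The lower bound holds for every closure, with no assumption of symmetry or of a real spectrum.
The upper bound is attained with a real spectrum.
Thus spectral reality costs at most a constant factor in the exponent.
Third, at a width of order $p^2$ we construct a closure whose entire spectrum is known in closed form.

The exponent $p^2/w$ is familiar from approximation theory.
It governs the growth of polynomials bounded at equispaced points~\cite{CR}, and it underlies the impossibility theorem of Platte, Trefethen and Kuijlaars~\cite{PTK}; see also~\cite{APS}.
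Those results concern values between the grid points.
Our lower bound adapts their idea of a polynomial hidden from the grid to the resolvent of a difference operator.

The paper proceeds as follows.
Section~\ref{sec:prelim} defines boundary closures and states the main theorems.
Section~\ref{sec:narrow} constructs narrow closures with real spectrum, Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:wide} constructs the closures with explicit spectrum.
Section~\ref{sec:conclusion} contains concluding remarks.
The estimates for polynomials are proved in the appendices.
No proof relies on computer calculations.

\section{Preliminaries}\label{sec:prelim}

We take $\Omega=(0,1)$ in~\eqref{eq:laplace}, with $n$ interior grid points and spacing $h=1/(n+1)$.
We rescale so that the grid is $0,1,\dots,n+1$; the matrices below must be multiplied by $h^{-2}$ to approximate $-\Delta$.
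The results pass to boxes in higher dimensions by Kronecker sums, under which eigenvalues add and stability constants multiply.

A function is identified with its vector of values at the positive grid points, and finite vectors and matrices are padded with zeros when necessary.
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, $F$ for the matrix that reverses the $n$ coordinates, and $\PP_p$ for the real polynomials of degree at most $p$.
The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.
In particular, they never depend on the order, the width or $n$.
Throughout,
\begin{equation}\label{eq:range}
 2\le\ell\le p\le2\ell+1,\qquad w\ge p.
\end{equation}

\subsection{Central Differences and Odd Reflection}

Let $(Df)(x)=-f(x-1)+2f(x)-f(x+1)$.
The central difference of order $2\ell$ is $P(D)$, where
\[
 P(s)=\sum_{k=1}^{\ell}c_ks^k,\qquad c_k=\frac{2}{k^2\binom{2k}{k}}.
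\]
The polynomial $P$ truncates the series $\theta^2=\sum_{k\ge1}c_k(2-2\cos\theta)^k$, valid for $|\theta|\le\pi$.
Hence $P(D)f=-f''$ for $f\in\PP_{2\ell+1}$.
We will use
\begin{equation}\label{eq:coeff}
 c_1=1,\qquad 0<kc_k\le4^{1-k},\qquad 4\le\mu_*:=P(4)<\pi^2.
\end{equation}
The symbol $P(2-2\cos\theta)$ has range $[0,\mu_*]$.

Let $T=\operatorname{Tridiag}(-1,2,-1)\in\R^{n\times n}$ and $S=P(T)$.
The matrix $S$ is the central difference closed by odd reflection.
For $\ell=2$ it is, up to scaling, the comparison matrix of~\cite{FGS}.
It is diagonalized by the discrete sine transform, with eigenvalues
\begin{equation}\label{eq:mu}
 \mu_k=P\Bigl(2-2\cos\frac{k\pi}{n+1}\Bigr),\qquad 1\le k\le n.
\end{equation}
Since $P'\ge1$ on $[0,4]$,
\begin{equation}\label{eq:Sorder}
 S\succeq T\succ0,\qquad \mu_*I-S\succeq4I-T\succ0.
\end{equation}

The matrix $S$ is inconsistent near the boundary.
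To describe its defect, let $T_+$ and $S_+=P(T_+)$ be the corresponding semi-infinite matrices.
For any function $f$ we have $T_+f=Df+f(0)e_1$, and so
\begin{equation}\label{eq:Tk}
 T_+^kf=D^kf+\sum_{m=0}^{k-1}(D^mf)(0)\,T_+^{k-1-m}e_1.
\end{equation}
With the divided difference $P[s,t]=(P(s)-P(t))/(s-t)$, this gives
\begin{equation}\label{eq:defect}
 S_+f=P(D)f+Rf,\qquad Rf=\rho_f(T_+)e_1,
\end{equation}
where
\begin{equation}\label{eq:rho}
 \rho_f(s)=\bigl(P[s,D]f\bigr)(0)=\sum_{m=0}^{\ell-1}(D^mf)(0)\sum_{k=m+1}^{\ell}c_ks^{k-m-1}.
\end{equation}
Only the first $\ell$ entries of $Rf$ can be nonzero.

\subsection{Boundary Closures}

As in~\cite{FGS}, we regard a discrete Laplacian as a correction of $S$ in two corners.

\begin{definition}\label{def:closure}
A \emph{boundary closure of degree $p$ and width $w$} is a matrix $Z\in\R^{w\times w}$ such that
\begin{equation}\label{eq:exact}
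 (S_++Z)f=-f''\qquad\text{for all }f\in\PP_p\text{ with }f(0)=0.
\end{equation}
For $n\ge2w$, its \emph{discrete Laplacian} is $L=S+Z+FZF\in\R^{n\times n}$.
\end{definition}

The first $w$ rows of $L$ are those of $S_++Z$, and the rows $w<i\le n-w$ are central differences.
A nonzero boundary value is included with the coefficient vector $-(S_++Z)\mathbf 1$, which makes the formulas exact on all of $\PP_p$.
The truncation error near the boundary is $O(h^{p-1})$, so $p=2\ell+1$ gives order $2\ell$ in every row.
The Bramble--Hubbard scheme has $\ell=2$ and $p=w=3$.
The one-sided schemes of~\cite{FGS,Zhao} have $p=w=2\ell$.

Our main results are the following three theorems, all under the assumption~\eqref{eq:range}.

\begin{theorem}\label{thm:narrow}
For every $w\ge p+\ell+1$ there is a closure of degree $p$ and width $w$, with rational entries, that has the following properties for every $n\ge2w$.
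All eigenvalues of $L$ are real and lie in $(0,\mu_*)$.
Moreover, $L=X\Lambda X^{-1}$ with $\Lambda$ diagonal and
\[
 \|X\|\,\|X^{-1}\|\le C\exp(Cp^2/w).
\]
\end{theorem}

The choice $p=2\ell+1$ and $w=3\ell+2$ gives the closure of full order on the points $0,\dots,3\ell+2$.
No formula on the points $0,\dots,2\ell$ has this order in the first row, because $\prod_{j=0}^{2\ell}(x-j)$ has a nonzero second derivative at $x=1$.

\begin{theorem}\label{thm:lower}
For every closure of degree $p$ and width $w$, and every $n\ge5w$, the smallest singular value of $I+L$ is at most $C\exp(-cp^2/w)$.
Consequently,
\[
 \sup_{t\ge0}\|e^{-tL}\|\ge C^{-1}\exp(cp^2/w).
\]
If $L=X\Lambda X^{-1}$ with $\Lambda$ diagonal and $\operatorname{Re}\Lambda\ge0$, then $\|X\|\,\|X^{-1}\|$ satisfies the same lower bound.
\end{theorem}

\begin{theorem}\label{thm:wide}
There is an absolute constant $K$ such that, for every $w\ge Kp^2$, some closure of degree $p$ and width $w$ satisfies
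\[
 L=V^{-1}SV,\qquad V=I+V_0+FV_0F,\qquad \|V-I\|\le\tfrac12\sqrt{Kp^2/w}
\]
for every $n\ge2w$.
Here $V_0\in\R^{w\times w}$ is independent of $n$ and has rank at most $p/2+1$.
In particular, the eigenvalues of $L$ are exactly the simple, positive eigenvalues~\eqref{eq:mu}.
\end{theorem}

The first two theorems determine the best possible stability constant.

\begin{corollary}\label{cor:sharp}
Let $w\ge p+\ell+1$, and let $\kappa$ be the infimum of $\sup_{n\ge2w}\sup_{t\ge0}\|e^{-tL}\|$ over all closures of degree $p$ and width $w$.
Then
\[
 C^{-1}\exp(cp^2/w)\le\kappa\le C\exp(Cp^2/w).
\]
The same bounds hold if the spectrum of $L$ is required to lie in $(0,\mu_*)$ for all $n\ge2w$.
\end{corollary}

\section{Spectral Analysis of Narrow Closures}\label{sec:narrow}

We prove Theorem~\ref{thm:narrow} in two steps.
\textbf{Step~A} constructs symmetric matrices $A$ and $H$ that satisfy the accuracy conditions for $L=H^{-1}A$.
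They contain a penalty on the even derivatives at the boundary, and the size of this penalty has no effect on accuracy.
\textbf{Step~B} shows that a large enough penalty confines the spectrum to $(0,\mu_*)$.
It works because every term of uncertain sign contains an even derivative.

Put $r=w-\ell\ge p+1$ and $\tau=1+p^2/r$.
Since $r\ge w/2$, we have $\tau\le1+2p^2/w$.

\subsection{\textbf{Step A}: Construction of a Symmetric Pencil}

A power series $\nu(\alpha)=\sum\nu_i\alpha^i$ defines a linear functional on polynomials, and a power series $\Gamma(\alpha,\beta)=\sum\Gamma_{ij}\alpha^i\beta^j$ defines a bilinear form:
\[
 \nu(f)=\sum_i\nu_if^{(i)}(0),\qquad
 \Gamma(f,g)=\sum_{i,j}\Gamma_{ij}f^{(i)}(0)g^{(j)}(0).
\]
With $d(\alpha)=2-2\cosh\alpha$ and $a(\alpha)=P(d(\alpha))$, we choose
\begin{equation}\label{eq:Gamma}
 \nu=\frac{a+a'}2,\qquad
 \Gamma(\alpha,\beta)=-\frac12(\partial_\alpha+\partial_\beta)\log P[d(\alpha),d(\beta)].
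\end{equation}
The form $\Gamma(f,g)=\frac1{12}(fg)'(0)+\cdots$ is an Euler--Maclaurin end correction adapted to the interior stencil.

\begin{lemma}\label{lem:green}
The coefficients in~\eqref{eq:Gamma} are rational and satisfy $|\nu_i|\le C$ and $|\Gamma_{ij}|\le C$.
Also $\Gamma_{ij}=\Gamma_{ji}$, and $\Gamma_{ij}=0$ when $i+j$ is even.
The bilinear form
\[
 \Theta(f,g)=\Gamma(-f'',g)-\ip{Rf}{g}-f(0)\nu(g)
\]
is symmetric on $\PP_p$.
\end{lemma}

\begin{proof}
For $|\alpha|\le1.1$ we have $|d(\alpha)|\le3/2$ and $|a(\alpha)|\le\pi^2$.
For $|s|,|t|\le3/2$, \eqref{eq:coeff} gives
\[
 |P[s,t]-1|\le\sum_{k\ge2}(3/8)^{k-1}=3/5.
\]
Thus the logarithm in~\eqref{eq:Gamma} is analytic and bounded by $C$ for $|\alpha|,|\beta|\le1.1$.
Cauchy's estimates bound the coefficients.
The logarithm is symmetric, is even in each variable, and has rational Taylor coefficients, as does $a$.
This proves the assertions about the coefficients.

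Since $(d'(\alpha)-d'(\beta))/(d(\alpha)-d(\beta))=\coth\frac{\alpha+\beta}2$, we have
\[
 \Gamma(\alpha,\beta)=\frac12\coth\frac{\alpha+\beta}2-\frac12\,\frac{a'(\alpha)-a'(\beta)}{a(\alpha)-a(\beta)}.
\]
Take $f=e^{\alpha x}$ and $g=e^{\beta x}$ with small, distinct $\alpha,\beta<0$.
Then $\ip{S_+f}{g}=\ip{f}{S_+g}$ and $\ip fg=-\frac12(1+\coth\frac{\alpha+\beta}2)$.
By~\eqref{eq:defect},
\begin{align*}
 \ip{Rf}{g}-\ip{Rg}{f}&=-\bigl(a(\alpha)-a(\beta)\bigr)\ip fg\\
 &=\bigl(a(\alpha)-a(\beta)\bigr)\Gamma(\alpha,\beta)+\nu(\alpha)-\nu(\beta).
\end{align*}
The first and last expressions are analytic near $(0,0)$, so their Taylor coefficients agree.
Multiplication by $a(\alpha)$ corresponds to replacing $f$ by $P(D)f$.
Hence, for $f,g\in\PP_p$,
\[
 \ip{Rf}{g}-\ip{Rg}{f}=\Gamma(-f'',g)-\Gamma(f,-g'')+\nu(f)g(0)-f(0)\nu(g).
\]
This is the symmetry of $\Theta$.
\end{proof}

The penalty is built from the polynomial
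\[
 \Phi_f(t)=\sum_{m\ge0}(-t)^mf^{(2m)}(0),
\]
which satisfies
\begin{equation}\label{eq:Phi}
 t\,\Phi_{-f''}(t)=\Phi_f(t)\qquad\text{if }f(0)=0.
\end{equation}
Define
\[
 |u|_r^2=\sum_{j=1}^r\frac{u_j^2}{j^2},
\]
and let $\Pi u\in\PP_p$ minimize $|u-\Pi u|_r$.
Since $r\ge p+1$, the map $\Pi$ is well defined, linear and reproduces $\PP_p$.

For an integer $\gamma>0$, define symmetric matrices $H_0,A_0\in\R^{r\times r}$ by
\begin{align}
 \ip{H_0u}{v}&=\Gamma(f,g)+\gamma\int_1^2t\,\Phi_f\Phi_g\,dt,\label{eq:H0}\\
 \ip{A_0u}{v}&=\Theta(f,g)-\ip{Rf}{v-g}-\ip{Rg}{u-f}+\gamma\int_1^2\Phi_f\Phi_g\,dt,\label{eq:A0}
\end{align}
where $f=\Pi u$ and $g=\Pi v$.
Their entries are rational.
Set
\[
 H=I+H_0+FH_0F,\qquad A=S+A_0+FA_0F.
\]

\begin{lemma}\label{lem:exact}
For every $\gamma$ and every $f\in\PP_p$ with $f(0)=0$,
\[
 (S_++A_0)f=(I+H_0)(-f'').
\]
\end{lemma}

\begin{proof}
Take $u=f$ in~\eqref{eq:A0}.
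The definition of $\Theta$ and~\eqref{eq:Phi} give
\[
 \ip{A_0f}{v}=\Gamma(-f'',g)-\ip{Rf}{v}+\gamma\int_1^2t\,\Phi_{-f''}\Phi_g\,dt
 =\ip{H_0(-f'')-Rf}{v}.
\]
Now add $S_+f=-f''+Rf$.
\end{proof}

\subsection{\textbf{Step B}: Location of the Spectrum}

For a polynomial $f$, write
\[
 \EE(f)=\sum_m|f^{(2m)}(0)|,\qquad \DD(f)=\sum_i|f^{(i)}(0)|,\qquad
 \|\Phi_f\|_*^2=\int_1^2\Phi_f^2\,dt.
\]
The next lemma says that the penalty controls the even derivatives.
It is proved in Appendix~\ref{app:sampling}.

\begin{lemma}\label{lem:weighted}
For $f\in\PP_p$ and $0<\delta\le1$,
\begin{align}
 \DD(f)+\|\Phi_f\|_*&\le e^{C\tau}|f|_r,\label{eq:Dbound}\\
 \EE(f)&\le\delta|f|_r+(e^\tau/\delta)^C\|\Phi_f\|_*.\label{eq:Ebound}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:R}
Let $B=T$ or $B=4I-T$.
For $u\in\R^n$ and $f,g\in\PP_p$,
\[
 |u|_r\le2\ip{Bu}{u}^{1/2},\quad
 |\ip{Rf}{u}|\le4\,\EE(f)\ip{Bu}{u}^{1/2},\quad
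 |\ip{Rf}{g}|\le16\,\EE(f)\DD(g).
\]
\end{lemma}

\begin{proof}
The matrices $T$ and $4I-T$ are conjugate by $\operatorname{diag}((-1)^j)$.
The first bound is therefore Hardy's inequality $\sum u_j^2/j^2\le4\sum(u_j-u_{j-1})^2$, with $u_0=0$.
In both cases $(B^{-1})_{11}=n/(n+1)<1$.

On polynomials $D=d(\partial_x)$.
Cauchy's estimates on $|\alpha|=1$, applied to the even function $d(\alpha)^m$ and to $e^\alpha d(\alpha)^m$, give
\[
 |(D^mf)(0)|\le(3/2)^m\EE(f),\qquad |(D^mf)(1)|\le e\,(3/2)^m\DD(f).
\]
Write $\rho_f(s)=\sum_k\rho_ks^k$.
By~\eqref{eq:coeff} and~\eqref{eq:rho},
\begin{equation}\label{eq:rhobound}
 \sum_k|\rho_k|4^k\le\frac{\pi^2}4\sum_{m\ge0}(3/8)^m\EE(f)\le4\,\EE(f).
\end{equation}
Since $Rf=\rho_f(T)e_1$ and $B$ commutes with $T$,
\[
 |\ip{Rf}{u}|\le\|\rho_f(T)\|\,\|B^{-1/2}e_1\|\,\|B^{1/2}u\|,
\]
which proves the second bound.
Finally, \eqref{eq:Tk} gives
\[
 |\ip{T_+^ke_1}{g}|\le\Bigl(e\,(3/2)^k+\sum_{m<k}(3/2)^m4^{k-1-m}\Bigr)\DD(g)\le4^{k+1}\DD(g).
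\]
Together with~\eqref{eq:rhobound}, this proves the third bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:narrow}]
Let $u\in\R^n$, $f=\Pi u$ and $b=\ip{Bu}{u}^{1/2}$, with $B$ as in Lemma~\ref{lem:R}.
Then $|f|_r\le|u|_r\le2b$.
The parts of $\ip{H_0u}{u}$ and $\ip{A_0u}{u}$ that do not involve $\gamma$ are
\[
 N_H=\Gamma(f,f),\qquad
 N_A=\Gamma(-f'',f)+\ip{Rf}{f}-f(0)\nu(f)-2\ip{Rf}{u}.
\]
Each term of $\Gamma(f,f)$ and $\Gamma(-f'',f)$ contains an even derivative of $f$.
Lemmas~\ref{lem:green} and~\ref{lem:R} and the bound~\eqref{eq:Dbound} therefore give
\[
 |N_A|+\pi^2|N_H|\le C\,\EE(f)\bigl(\DD(f)+b\bigr)\le e^{C_1\tau}\EE(f)\,b.
\]
Applying~\eqref{eq:Ebound} with $\delta=e^{-C_1\tau}/16$, we obtain
\[
 |N_A|+\pi^2|N_H|\le\tfrac18b^2+e^{C_2\tau}\|\Phi_f\|_*\,b
 \le\tfrac14b^2+2e^{2C_2\tau}\|\Phi_f\|_*^2,
\]
where $C_1$ and $C_2$ are absolute.

Choose $\gamma=\lceil2e^{2C_2\tau}\rceil$.
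The penalty contributes $\gamma\|\Phi_f\|_*^2$ to the quadratic form of $A_0$.
It contributes at least as much to that of $\mu_*H_0-A_0$, because $\mu_*t-1\ge1$ on $[1,2]$.
The two choices of $B$ thus give
\begin{equation}\label{eq:forms}
 A_0\succeq-\tfrac14T,\qquad \mu_*H_0-A_0\succeq-\tfrac14(4I-T).
\end{equation}
Adding these inequalities yields $H_0\succeq-I/\mu_*\succeq-I/4$.
Also $\|H_0\|\le e^{C\tau}$, by~\eqref{eq:H0}, \eqref{eq:Dbound} and $|u|_r\le\|u\|$.
Since $FTF=T$, we conclude from~\eqref{eq:Sorder} and~\eqref{eq:forms} that
\begin{equation}\label{eq:pencil}
 \tfrac12I\preceq H\preceq e^{C\tau}I,\qquad
 A\succeq\tfrac12T\succ0,\qquad
 \mu_*H-A\succeq\tfrac12(4I-T)\succ0.
\end{equation}

Now define
\[
 Z=(I+H_0)^{-1}(A_0-H_0S_+).
\]
Its nonzero entries lie in the first $r$ rows and the first $r+\ell=w$ columns, and they are rational.
We have $S_++Z=(I+H_0)^{-1}(S_++A_0)$, so Lemma~\ref{lem:exact} gives~\eqref{eq:exact}.
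For $n\ge2w$ the two corner blocks are disjoint, and hence $L=S+Z+FZF=H^{-1}A$.

By~\eqref{eq:pencil}, $H^{-1/2}AH^{-1/2}=Q\Lambda Q^\top$ with $Q$ orthogonal and $0\prec\Lambda\prec\mu_*I$.
The matrix $X=H^{-1/2}Q$ diagonalizes $L$ and satisfies $\|X\|\,\|X^{-1}\|\le e^{C\tau}$.
\end{proof}

\begin{corollary}\label{cor:conv}
Take $p=2\ell+1$ in the construction above, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $L$.
For fixed $\ell$, $w$ and $k$,
\[
 h^{-2}\lambda_k=(k\pi)^2+O(h^{2\ell})\qquad\text{as }h\to0.
\]
\end{corollary}

\begin{proof}
The matrices $A-S$ and $H^{1/2}-I$ consist of corner blocks independent of $n$.
For an index $j$ in these blocks, the entries of $T^{-1}e_j$ are bounded.
Hence
\[
 \|S^{-1}e_j\|\le\|T^{-1}e_j\|=O(n^{1/2}),\qquad
 \|A^{-1}e_j\|^2\le4\|T^{-1}\|\,(T^{-1})_{jj}=O(n^2).
\]
Since $A^{-1}-S^{-1}=-S^{-1}(A-S)A^{-1}$, it follows that $\|H^{1/2}A^{-1}H^{1/2}-S^{-1}\|=O(n^{3/2})$.
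Weyl's inequality gives $\lambda_i^{-1}-\mu_i^{-1}=O(n^{3/2})$, so $h^{-2}\lambda_i\to(i\pi)^2$ for each fixed $i$.

For $v_j=\sin(k\pi jh)$, every entry of $h^{-2}Lv-(k\pi)^2v$ is $O(h^{2\ell})$, and $\|v\|^2=(n+1)/2$.
By the Bauer--Fike theorem, some eigenvalue of $h^{-2}L$ lies within $O(h^{2\ell})$ of $(k\pi)^2$.
For small $h$ it must be the $k$th.
\end{proof}

\section{Spectral Analysis of Arbitrary Closures}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}.
The function $e^{-x}$ solves $u-u''=0$ and is excluded only by the boundary condition.
\textbf{Step~A} repairs its boundary value by a function that is almost invisible on the grid, and approximates the result by a polynomial.
\textbf{Step~B} applies the closure to this polynomial.
In this section $\tau=p^2/w$, so that $\tau\le p\le w$.

\subsection{\textbf{Step A}: Construction of a Test Polynomial}

\begin{lemma}\label{lem:test}
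If $\tau$ exceeds a suitable absolute constant, there is $f\in\PP_p$ with $f(0)=0$, $f(1)\ge1/4$ and
\[
 \sum_{j=1}^{3w}|f(j)-f''(j)|^2+\sum_{j=w+1}^{3w}|f(j)|^2\le Ce^{-c\tau}.
\]
\end{lemma}

\begin{proof}
Put $C_0=8e^6$, $k=\lfloor\tau/(6e^2C_0^2)\rfloor$ and $m=\lfloor k/5\rfloor$.
We may assume $k\ge7$.
Define
\begin{equation}\label{eq:Psi}
 E(x)=e^{-x},\qquad \Psi(x)=e^{-6x}\prod_{j=1}^m(1-x/j)^3.
\end{equation}
For $y\ge0$, the binomial series at $1/2$ gives $\prod_{j=1}^m(1+y/j)=\binom{y+m}m\le2^{y+m+1}$.
Hence
\begin{equation}\label{eq:Psibound}
 |\Psi(z)|\le8^{|z|+m+1}e^{-6\operatorname{Re}z},\qquad z\in\mathbb C.
\end{equation}
We have $\Psi(0)=1$, and both $\Psi$ and $\Psi''$ vanish at $1,\dots,m$.
For real $x\ge m$, Cauchy's estimate on $|z-x|=1$ and $64<e^5$ give $|\Psi(x)|+|\Psi''(x)|\le Ce^{-x}$.
Therefore
\begin{equation}\label{eq:invisible}
 \sum_{j\ge1}\bigl(\Psi(j)^2+\Psi''(j)^2\bigr)\le Ce^{-2m}\le Ce^{-c\tau}.
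\end{equation}

Let $J_N$ be the orthogonal projection of $L^2(0,3w)$ onto $\PP_N$, and let $\|g\|_{(3)}=\sum_{i=0}^3\|g^{(i)}\|_{L^2(0,3w)}$.
In Appendix~\ref{app:legendre} we show that
\begin{equation}\label{eq:approx}
 \|E-J_pE\|_{(3)}+\|\Psi-J_p\Psi\|_{(3)}\le Ce^{-c\tau}.
\end{equation}
The Sobolev inequality on unit intervals gives
\begin{equation}\label{eq:sobolev}
 \sum_{j=0}^{3w}\bigl(g(j)^2+g''(j)^2\bigr)\le C\|g\|_{(3)}^2.
\end{equation}
For large $\tau$, the ratio $\xi=(J_p\Psi)(0)/(J_pE)(0)$ is therefore defined and satisfies $|\xi-1|\le Ce^{-c\tau}$.

Set $f=\xi J_pE-J_p\Psi$.
Then $f(0)=0$ and $f=E-\Psi+g$ with $\|g\|_{(3)}\le Ce^{-c\tau}$.
In particular, $f(1)=e^{-1}+g(1)\ge1/4$ for large $\tau$.
The asserted bound follows from~\eqref{eq:invisible} and~\eqref{eq:sobolev}, because $E-E''=0$ and $\sum_{j>w}E(j)^2\le e^{-2\tau}$.
\end{proof}

\subsection{\textbf{Step B}: Estimate of the Resolvent}

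\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The vector $e_{2w}$ is annihilated by $Z$ and $FZF$, so $\|(I+L)e_{2w}\|\le1+\pi^2$.
This proves the singular value bound when $\tau$ is bounded.

Otherwise, take $f$ from Lemma~\ref{lem:test}.
Put $u_j=f(j)$ for $j\le3w$ and $u_j=0$ for $j>3w$.
Then $\|u\|\ge1/4$, and $FZFu=0$ because $n\ge5w$.
The rows $i\le2w$ of $L$ involve only indices up to $2w+\ell\le3w$.
By~\eqref{eq:exact},
\[
 \bigl((I+L)u\bigr)_i=f(i)-f''(i),\qquad 1\le i\le2w.
\]
For $i>2w$ we have $((I+L)u)_i=((I+S)u)_i$, and these entries involve only the $u_j$ with $j>w$.
Since $\|I+S\|\le1+\pi^2$, Lemma~\ref{lem:test} gives $\|(I+L)u\|\le Ce^{-c\tau}$.
This proves the first assertion.

If $\sup_{t\ge0}\|e^{-tL}\|$ is finite, then $(I+L)^{-1}=\int_0^\infty e^{-t}e^{-tL}\,dt$, so the supremum is at least $\|(I+L)^{-1}\|$.
Finally, $\|e^{-tL}\|\le\|X\|\,\|X^{-1}\|$ when $\operatorname{Re}\Lambda\ge0$.
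\end{proof}

The last inequality and Theorems~\ref{thm:narrow} and~\ref{thm:lower} prove Corollary~\ref{cor:sharp}.

\begin{remark*}
For the one-sided schemes of~\cite{FGS,Zhao} and $n\ge10\ell$, Theorem~\ref{thm:lower} gives $\sup_{t\ge0}\|e^{-tL}\|\ge C^{-1}e^{2c\ell}$.
Every closure of width $O(\ell)$ has a stability constant that is exponentially large in $\ell$, including those of Theorem~\ref{thm:narrow}.
A bound independent of the order is possible exactly when $p^2/w$ stays bounded.
\end{remark*}

\section{Spectral Analysis of Wide Closures}\label{sec:wide}

We finally prove Theorem~\ref{thm:wide}.
\textbf{Step~A} finds a local change of variables that absorbs the defect $Rf$.
\textbf{Step~B} shows that it is close to the identity.
Correcting a trigonometric method by estimated boundary derivatives is a classical idea; see Eckhoff~\cite{Eckhoff}.
Here the correction is arranged to be an exact similarity.

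\subsection{\textbf{Step A}: Construction of an Intertwining Relation}

Let $M=\lfloor p/2\rfloor$ and $\eta_m(f)=(-1)^mf^{(2m)}(0)$.
Let $\sigma$ be the local inverse of $P$ at $0$, and define polynomials $b_m$ by
\[
 P[s,\sigma(\lambda)]=\frac{P(s)-\lambda}{s-\sigma(\lambda)}=\sum_{m\ge0}b_m(s)\lambda^m.
\]
On $\PP_p$ the operator $D$ is nilpotent, and $D=\sigma(P(D))=\sigma(-\partial_x^2)$.
Thus~\eqref{eq:rho} gives
\begin{equation}\label{eq:Rb}
 Rf=\sum_{m=0}^M\eta_m(f)\,b_m(T_+)e_1,\qquad f\in\PP_p.
\end{equation}

\begin{lemma}\label{lem:chain}
There are real polynomials $\varphi_0,\dots,\varphi_M$ of degree less than $3p^2$ such that
\[
 \varphi_{m-1}=P\varphi_m+b_m\quad(1\le m\le M),\qquad
 \|\varphi_m(T_+)e_1\|\le C3^m\quad(0\le m\le M).
\]
\end{lemma}

\begin{proof}
Define polynomials in $s$ by
\[
 U=\frac{P(s)}s,\qquad v=\frac{U(3-U)^2}4,\qquad
 \chi=\sum_{i=M+1}^{2M+1}\binom{2M+1}iv^i(1-v)^{2M+1-i}.
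\]
Note that $U(0)=1$ and $1-v=(U-1)^2(4-U)/4$.
Hence $U^{M+1}$ divides $\chi$, and $s^{M+1}$ divides $1-\chi$.
Also $\deg\chi\le3(\ell-1)(2M+1)<3p^2$.

Let $\varphi_m(s)$ be the coefficient of $\lambda^m$ in
\begin{equation}\label{eq:varphi}
 \varphi(s,\lambda)=\frac{\chi P'}{P-\lambda}-\frac1{s-\sigma(\lambda)}
 =\partial_s\log P[s,\sigma(\lambda)]-\frac{(1-\chi)P'}{P-\lambda}.
\end{equation}
For $m\le M$, the first expression shows that $\varphi_m$ is a Laurent polynomial of degree less than $\deg\chi$.
The second shows that it has no pole at $s=0$.
The recurrence follows by comparing coefficients in
\[
 (P-\lambda)\varphi=\chi P'-P[s,\sigma(\lambda)].
\]

It remains to bound $\varphi_m$.
On $[0,4]$ we have $1\le U<3$, so $0\le v\le1$ and $0\le\chi\le1$.
For $|s|\le1$ we have $|U-1|\le\pi^2/9-1<1/10$.
This gives $|1-v|\le1/8$ and
\[
 |1-\chi|\le4^M(9/8)^M8^{-M-1}\le1.
\]
It also gives $|P(s)|\ge0.9|s|$.
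By Rouch\'e's theorem on $|s|=1/2$, the function $\sigma$ is analytic for $|\lambda|\le1/3$ and satisfies $|\sigma|\le1/2$ there.

Consequently, $|\varphi(s,\lambda)|\le4|P'(s)|+2$ whenever $|\lambda|\le1/3$ and either $|s|=1$ or $s\in[1,4]$.
We have $|P'|\le4/3$ on $|s|=1$ and $P'\ge1$ on $[0,4]$.
Cauchy's estimate in $\lambda$ and the maximum principle in $|s|\le1$ now give
\[
 |\varphi_m(s)|\le8\cdot3^mP'(s),\qquad 0\le s\le4.
\]
Differentiating the series for $\theta^2$ shows that $P'(2-2\cos\theta)\sin\theta\le\theta$ on $[0,\pi]$.
By the sine transform,
\[
 \|\varphi_m(T_+)e_1\|^2=\frac2\pi\int_0^\pi\varphi_m(2-2\cos\theta)^2\sin^2\theta\,d\theta\le C9^m.\qedhere
\]
\end{proof}

\subsection{\textbf{Step B}: Estimate of the Similarity Transformation}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
Take $K\ge4$ and $r=w-\ell$, so that $r\ge3p^2$ and $r\ge w/2$.
Let $\Pi_0u\in\PP_p$ be the unweighted least-squares fit to $u_1,\dots,u_r$, and define
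\[
 V_0u=\sum_{m=0}^M\eta_m(\Pi_0u)\,\varphi_m(T_+)e_1.
\]
This matrix has rank at most $M+1$ and is supported in the leading $r\times r$ block.
Lemma~\ref{lem:chain}, together with Lemma~\ref{lem:sampling} of Appendix~\ref{app:sampling} for $\varepsilon=1/2$, gives
\[
 \|V_0\|\le C\frac p{\sqrt r}\sum_{m\ge0}(3/4)^m\le\frac{C_3\,p}{\sqrt w}
\]
with $C_3$ absolute.
We also require $K\ge4C_3^2$.
The two corner blocks are disjoint, so $\|V-I\|=\|V_0\|\le\frac12\sqrt{Kp^2/w}\le\frac12$.

Let $f\in\PP_p$ with $f(0)=0$.
Then $\eta_0(f)=\eta_{M+1}(f)=0$ and $\eta_m(-f'')=\eta_{m+1}(f)$.
By~\eqref{eq:defect}, \eqref{eq:Rb} and Lemma~\ref{lem:chain},
\begin{align*}
 S_+(I+V_0)f&=-f''+\sum_{m=1}^M\eta_m(f)\,(b_m+P\varphi_m)(T_+)e_1\\
 &=-f''+\sum_{m=1}^M\eta_m(f)\,\varphi_{m-1}(T_+)e_1=(I+V_0)(-f'').
\end{align*}
Hence $Z=(I+V_0)^{-1}(S_+V_0-V_0S_+)$ satisfies~\eqref{eq:exact}.
It is supported in the leading block of size $r+\ell=w$.
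For $n\ge2w$, its discrete Laplacian is $S+Z+FZF=V^{-1}SV$.
\end{proof}

\begin{remark*}
Any function of this $L$, such as $L^{-1}$ or $e^{-tL}$, can be applied with two discrete sine transforms and low-rank updates at the ends.
Small cases do not need the width of the general construction.
For $\ell=2$ and $p=3$ we have $Rf=-\frac1{12}f''(0)e_1$ when $f(0)=0$.
The choice $V_0=\frac1{12}e_1[4,-6,4,-1]$ then gives a closure of width $6$ with the degree of the Bramble--Hubbard scheme and with the eigenvalues~\eqref{eq:mu}.
\end{remark*}

\section{Conclusion}\label{sec:conclusion}

On uniform grids on an interval, central differences of every order admit Dirichlet closures of full order and linear width with real positive spectrum.
Narrow closures are limited by their conditioning.
For $\ell\le p\le2\ell+1$ and $w\ge p+\ell+1$, the best stability constant is $\exp(\Theta(p^2/w))$, whether or not a real spectrum is required.
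At quadratic width the spectrum can be made to coincide with samples of the interior symbol.

We have not optimized the absolute constants.
Our narrowest closure of full order changes up to $2\ell+2$ rows at each end, whereas the one-sided schemes change $\ell-1$.
We do not know whether a real spectrum at linear width can be achieved for every order by changing only those $\ell-1$ rows.

\appendix

\section{On Polynomials Sampled at Equispaced Points}\label{app:sampling}

The first lemma is a variant of the Coppersmith--Rivlin bound~\cite{CR} for derivatives at an endpoint.
We write $\|f\|_r^2=\sum_{j=1}^rf(j)^2$, and $C_\varepsilon$ denotes a constant depending only on $\varepsilon$.

\begin{lemma}\label{lem:sampling}
Let $1\le q\le r-1$ and $0<\varepsilon\le1$.
For $f\in\PP_q$ and $i\ge0$,
\[
 |f^{(i)}(0)|\le C\frac q{\sqrt r}\exp(C_\varepsilon q^2/r)\,\varepsilon^i\,\|f\|_r.
\]
\end{lemma}

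\begin{proof}
Put $N=r-1$.
The Hahn polynomials
\[
 Q_k(z)=\sum_{i=0}^k\frac{(-1)^i(k+i)!}{(k-i)!\,i!^2}\,\frac{\binom zi}{\binom Ni},\qquad 0\le k\le N,
\]
are orthogonal on $\{0,\dots,N\}$ with squared norms
\[
 \frac{(N+k+1)!\,(N-k)!}{(2k+1)\,N!^2}\ge\frac r{2k+1};
\]
see~\cite[Section~9.5]{KLS}.
For $0<y<1$ we have
\[
 \frac{(k+i)!}{(k-i)!}\le(k^2+k)^i,\qquad
 i!\binom Ni\ge\Bigl(\frac Ne\Bigr)^i,\qquad
 \Bigl|\binom zi\Bigr|\le\binom{|z|+i-1}i\le\frac{y^{-i}}{(1-y)^{|z|}}.
\]
Hence
\[
 |Q_k(z)|\le(1-y)^{-|z|}\exp\frac{e(k^2+k)}{yN}.
\]
Choose $y=1-e^{-\varepsilon/e}$ and expand $f$ in the polynomials $Q_k(z-1)$.
Since $\sum_{k\le q}(2k+1)=(q+1)^2$, the Cauchy--Schwarz inequality gives
\[
 |f(z)|\le C\frac q{\sqrt r}\exp(C_\varepsilon q^2/r)\,e^{\varepsilon|z|/e}\,\|f\|_r.
\]
This proves the case $i=0$.
For $i\ge1$, apply Cauchy's estimate on $|z|=ei/\varepsilon$ and use $i!\le i^i$.
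\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weighted}]
Recall that $r\ge p+1$ and $\tau=1+p^2/r$.
We first show that
\begin{equation}\label{eq:weightedder}
 |f^{(i)}(0)|\le e^{C_\varepsilon\tau}\varepsilon^i|f|_r,\qquad f\in\PP_p,\quad i\ge0.
\end{equation}
If $r\le4p$, then $\|f\|_r\le r|f|_r\le16\tau|f|_r$, and Lemma~\ref{lem:sampling} applies directly.

If $r>4p$, put $m=\lceil\sqrt r\,\rceil$ and
\[
 \omega(x)=\frac r{2m^2x}\Bigl(1-\cos\bigl(m\arccos(1-2x/r)\bigr)\Bigr).
\]
This is a polynomial of degree $m-1$ with $\omega(0)=1$ and $|\omega(x)|\le1/x$ on $(0,r]$.
The product $f\omega$ has degree at most $q=p+m-1\le r-1$, with $q^2/r\le2\tau$.
Since $\|f\omega\|_r\le|f|_r$, Lemma~\ref{lem:sampling} gives $|f(0)|\le e^{C\tau}|f|_r$.
The polynomial $g=(f-f(0))/x$ therefore satisfies
\[
 \|g\|_r\le|f|_r+2|f(0)|\le e^{C\tau}|f|_r.
\]
For $i\ge1$ we have $f^{(i)}(0)=i\,g^{(i-1)}(0)$.
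Applying Lemma~\ref{lem:sampling} to $g$, with $\varepsilon/2$ in place of $\varepsilon$, proves~\eqref{eq:weightedder}.

Since $\|\Phi_f\|_*\le\sum_j2^j|f^{(2j)}(0)|$, the choice $\varepsilon=1/2$ gives~\eqref{eq:Dbound}.

For~\eqref{eq:Ebound} we need that every polynomial $\phi(t)=\sum_{j=0}^k\phi_jt^j$ satisfies
\begin{equation}\label{eq:coeffL2}
 \sum_{j=0}^k|\phi_j|\le20^k\|\phi\|_*.
\end{equation}
Indeed, let $\mathcal L_j$ be the Legendre polynomial of degree $j$.
The polynomials $\sqrt{2j+1}\,\mathcal L_j(2t-3)$ are orthonormal on $(1,2)$ and have positive zeros.
The absolute values of their coefficients thus sum to $\sqrt{2j+1}\,|\mathcal L_j(-5)|\le\sqrt{2j+1}\,10^j$.
The Cauchy--Schwarz inequality gives~\eqref{eq:coeffL2} with the constant $(k+1)10^k\le20^k$.

Now take $\varepsilon^2=1/80$ in~\eqref{eq:weightedder}.
For each $k\ge0$,
\[
 \sum_{j>k}2^j|f^{(2j)}(0)|\le e^{C\tau}40^{-k}|f|_r.
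\]
Applying~\eqref{eq:coeffL2} to the part of $\Phi_f$ of degree at most $k$, we obtain
\[
 \EE(f)\le20^k\|\Phi_f\|_*+2^{1-k}e^{C\tau}|f|_r.
\]
Choose the least $k$ with $2^{1-k}e^{C\tau}\le\delta$.
Then $20^k\le(4e^{C\tau}/\delta)^5$, which proves~\eqref{eq:Ebound}.
\end{proof}

\section{On the Legendre Approximation}\label{app:legendre}

We prove~\eqref{eq:approx}, with the notation of Section~\ref{sec:lower} and $W=3w$.
We use two standard inequalities in $L^2=L^2(0,W)$; see~\cite[Chapter~3]{Schwab}.
For smooth $G$ and $k\le N+1$,
\begin{equation}\label{eq:tail}
 \|G-J_NG\|_{L^2}^2\le\frac{(N+1-k)!}{(N+1+k)!}\int_0^W\bigl(x(W-x)\bigr)^k|G^{(k)}(x)|^2\,dx.
\end{equation}
For $g\in\PP_N$,
\begin{equation}\label{eq:markov}
 \|g'\|_{L^2}\le CN^2W^{-1}\|g\|_{L^2}.
\end{equation}

Let $G=E$ or $G=\Psi$.
Then
\[
 |G^{(k)}(x)|\le8^{m+1}C_0^ke^{-x},\qquad x\ge0.
\]
For $E$ this is clear, and for $\Psi$ it follows from~\eqref{eq:Psibound} by Cauchy's estimate on $|z-x|=k$.

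Let $N\ge p$.
Since $k\le p/2$, the quotient of factorials in~\eqref{eq:tail} is at most $(2/N^2)^k$.
Also $\int_0^\infty x^ke^{-2x}\,dx\le k^k$.
The choices of $k$ and $m$ give $2C_0^2Wk\le e^{-2}p^2$ and $8^m\le e^{k/2}$.
Therefore
\[
 \|G-J_NG\|_{L^2}\le8^{m+1}\Bigl(\frac{2C_0^2Wk}{N^2}\Bigr)^{k/2}\le8e^{-k/2}(p/N)^k.
\]

Write $G-J_pG=\sum_{i\ge0}g_i$ with $g_i=J_{2^{i+1}p}G-J_{2^ip}G$.
The polynomial $g_i$ has degree at most $2^{i+1}p$, and $\|g_i\|_{L^2}\le16e^{-k/2}2^{-ik}$.
Applying~\eqref{eq:markov} up to three times, and using $\tau\ge1$ and $k\ge7$, we obtain
\[
 \|G-J_pG\|_{(3)}\le C\sum_{i\ge0}(4^i\tau)^3e^{-k/2}2^{-ik}\le C\tau^3e^{-k/2}\le Ce^{-c\tau}.
\]
This proves~\eqref{eq:approx}.

\end{document}
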